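\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dtv}{d_{\mathrm{TV}}}

\title{\bf A short proof of asymptotic normality for matching estimators of quantile exposure-response functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof that the matching estimator of the causal quantile exposure-response function proposed by Merlo, Dominici, Petrella, Salvati and Wu is asymptotically normal. We keep their estimator, their normalization and their whole range of calipers. The proof has two steps. First, every unit is close in rank to its match, which bounds both the largest matching weight and the bias. Second, the Berry--Esseen inequality is applied to the matched distribution function at a single point. No Bahadur representation or earlier limit theory for matching is used. The same steps cover matching on a scalar covariate and on the generalized propensity score. One further lemma extends the result to a score fitted by maximum likelihood, without rounding the estimate or splitting the sample.
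\end{abstract}

\noindent{\it Keywords: Berry--Esseen inequality, Continuous treatment, Generalized propensity score, Nearest neighbor matching, Weighted quantile}

\section{Introduction}\label{sec:intro}

A continuous exposure, such as a dose or a pollutant concentration, may move the tails of an outcome distribution more than its center. Quantiles of the potential outcomes record such effects, and matching estimates them without a model for the outcome. The sampling theory is awkward, however, because a sample quantile is a nonsmooth function of the outcomes and the matching weights are discontinuous functions of the covariates.

For binary treatments, \citet{ai2006} derived the limit law of matching estimators of means by conditioning on treatments and covariates. \citet{ai2016} treated the estimated propensity score, using a discretized maximum likelihood (ML) estimate. Matching estimators of quantile effects were studied by \citet{yz2023} and, more recently, by \citet{ghl2026}. The latter authors obtain joint limits for the matched distribution functions, control their increments near the target quantiles, and invert. They also round the ML estimate to a grid.

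For continuous exposures, \citet{wu2024} introduced caliper matching on the Generalized Propensity Score (GPS) of \citet{hi2004}. Their central limit theorem for means rests on moment bounds for the matching discrepancy and for the number of times a unit is used. \citet{merlo2023} adapted the method to the Quantile Exposure-Response Function (QERF) and to its differences, the Quantile Exposure Effects (QEEs). Their main result, Theorem~2, is the asymptotic normality of the QERF estimator under matching on a scalar covariate. Their Corollary~3 and Theorem~3 carry it over to the true and the estimated GPS. They pass from the quantile to the distribution function by a Bahadur-type representation, split the error into three terms, and extend the theory of \citet{wu2024} to those terms.

In this paper we prove these results directly. With sample size $N$ and caliper $\delta$, the number of units available as matches is of order $n=N\delta$. By the Cauchy--Schwarz inequality, the standard error is then at least of order $n^{-1/2}$. It therefore suffices to show that the largest weight and the bias are $o_p(n^{-1/2})$, and one crude bound on ranks gives both. The quantile is handled through the distribution function at one point, where monotonicity takes the place of an equicontinuity argument. The main theorem thus needs two short lemmas, and no moment bounds for match counts, limiting variance or conditional outcome density.

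Several of the devices are borrowed. Conditioning on the design follows \citet{ai2006}, and sorting units by a scalar score appears in \citet{ai2016}. Inverting the distribution function and applying the Berry--Esseen inequality is the textbook proof for an ordinary sample quantile \citep[Section~2.3.3]{serfling1980}. For the estimated GPS we upgrade weak convergence to convergence in total variation by smoothly perturbing the sample, a method developed in \citet{dls1998}.

Section~\ref{sec:met} sets out the assumptions. Section~\ref{sec:est} defines the estimator and states the results, and Section~\ref{sec:con} discusses their scope. Complete proofs follow in the Supplementary Materials, whose first part contains the whole proof of the main theorem.

\section{Methodology}\label{sec:met}

We observe $N$ independent copies $(Y_j,W_j,\bC_j)$ of an outcome $Y$, an exposure $W$ in a compact interval $\WW$, and covariates $\bC$. The GPS $e(v,\bc)$ is the conditional density of $W$ at $v$ given $\bC=\bc$. Write $F(y\mid v,\bc)=\PP(Y\le y\mid W=v,\bC=\bc)$. Conditioning on $W=v$ always means giving $\bC$ the law proportional to $e(v,\bc)\PP(\bC\in d\bc)$.

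Fix $w\in\WW$ and $\tau\in(0,1)$, and let $F_w$ be the distribution function of the potential outcome $Y(w)$. The QERF and the QEE are
\[
q=q_\tau(w)=\inf\{y:F_w(y)\ge\tau\},\qquad \Delta_\tau(w,w')=q_\tau(w)-q_\tau(w').
\]
We work under the following conditions from \citet{merlo2023}, in which $\delta=\delta_N$ is the caliper.

\begin{assumption}[Consistency]\label{a:con}
If $W=v$, then $Y=Y(v)$.
\end{assumption}

\begin{assumption}[Overlap]\label{a:over}
There is $p>0$ such that $e(v,\bc)\ge p$ for all $v$ and $\bc$.
\end{assumption}

\begin{assumption}[Local Weak Unconfoundedness]\label{a:unc}
For $|v-w|\le\delta$, the law of $Y(w)$ given $\bC$ and $W=v$ equals its law given $\bC$.
\end{assumption}

\begin{assumption}[Smoothness]\label{a:smooth}
The GPS is Lipschitz in $v$, uniformly in $\bc$, and $F_w$ has a derivative $f=f_w(q)\in(0,\infty)$ at $q$.
\end{assumption}

Assumption~\ref{a:smooth} implies that $e$ is bounded and that $F_w(q)=\tau$. Assumptions~\ref{a:con} and~\ref{a:unc} give $F(y\mid w,\bC)=\PP(Y(w)\le y\mid\bC)$, so that
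\begin{equation}\label{eq:id}
F_w(y)=\E F(y\mid w,\bC).
\end{equation}

Matching is carried out on a real-valued \emph{score} $S(v,\bc)$. Put
\[
G(y\mid v,x)=\PP\{Y\le y\mid W=v,\ S(W,\bC)=x\}.
\]
We call $S$ \emph{regular} if there are constants $L,\kappa>0$ and a neighborhood $\cI$ of $q$ such that $|S|\le L$ and
\begin{equation}\label{eq:reg}
\begin{gathered}
\sup_{y\in\cI}|G(y\mid v,x)-G(y\mid w,x')|\le L(|v-w|+|x-x'|),\\
G(q\mid v,x)\{1-G(q\mid v,x)\}\ge\kappa,
\end{gathered}
\end{equation}
whenever $|v-w|\le\delta$ and $x,x'$ are values of $S(v,\cdot)$ and $S(w,\cdot)$, respectively. For a sequence or family of scores, $L$, $\kappa$ and $\cI$ are common to all its members. The three choices of score require the following conditions.

\begin{assumption}[Scalar Covariate]\label{a:scalar}
The covariate is scalar with no atoms, and $S(v,c)=c$ is regular.
\end{assumption}

\begin{assumption}[True GPS]\label{a:gps}
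The variable $e(w,\bC)$ has a bounded density, and $S=e$ is regular.
\end{assumption}

\begin{assumption}[Parametric GPS]\label{a:ml}
We have $e=e(\cdot,\cdot;\theta_0)$ in a model of conditional densities indexed by $\theta\in\Theta\subset\mathbb R^d$, and the ML estimate $\widehat\theta$ is consistent. On a closed ball $B\subset\Theta$ centered at $\theta_0$, the scores $e(\cdot,\cdot;\theta)$ are regular. On $\WW\times B$, the function $\psi=\nabla_\theta\log e$ and its first derivatives in $(v,\theta)$ are bounded and uniformly continuous in $(v,\theta)$, uniformly in $\bc$. The information matrix $V=\E\psi\psi^\top$ at $\theta_0$ is nonsingular.
\end{assumption}

\citet{merlo2023} impose their regularity conditions by reference to S.1--S.3 in the supplement of \citet{wu2024}. We have not had access to the supplement of either paper, so Assumptions~\ref{a:scalar}--\ref{a:ml} are our own explicit formulation and we could not compare the wording. Conditions~\eqref{eq:reg} are the Lipschitz-mean and positive-variance conditions of the theory of \citet{ai2006}, on which \citet{wu2024} build. They are applied to $\one(Y\le y)$, the outcome in the decomposition of \citet{merlo2023}. On a compact set of scores and for small $\delta$, the second follows from the first and $0<G(q\mid w,x)<1$.

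Assumption~\ref{a:scalar} omits the usual requirements of a convex support and a covariate density bounded above and below. The density bound in Assumption~\ref{a:gps} follows from the usual requirement of a continuous density on a compact interval \citep{ai2016,ghl2026}. Some such restriction is necessary: if $e$ does not depend on $\bc$, all units receive the same match and the estimator is a single observation.

\section{Estimation}\label{sec:est}

The units in $\cJ=\{j:|W_j-w|\le\delta\}$ are called \emph{donors}. Each unit $i=1,\dots,N$ supplies a template with score $S_i=S(w,\bC_i)$, and each donor has the observed score $\widetilde S_j=S(W_j,\bC_j)$.

In the first step, template $i$ is matched to the donor $m(i)$ minimizing $|\widetilde S_j-S_i|$, with ties going to the smallest index. This is the rule of \citet{merlo2023} with scale parameter $\lambda=1$, the value fixed in their asymptotic theory. Let $K_j=\#\{i:m(i)=j\}$ and $a_j=K_j/N$. Sums over $j$ run over donors, so $\sum_j a_j=1$.

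In the second step, a fixed measurable rule selects from the matched data a minimizer
\[
\widehat q=\widehat q_\tau(w)\in\operatorname*{arg\,min}_{y}\sum_j a_j\rho_\tau(Y_j-y),\qquad \rho_\tau(x)=x\{\tau-\one(x<0)\}.
\]
Write $\widehat F(y)=\sum_j a_j\one(Y_j\le y)$. The objective has one-sided derivatives $\widehat F(y-)-\tau$ and $\widehat F(y)-\tau$. Hence $\widehat F(\widehat q-)\le\tau\le\widehat F(\widehat q)$, and for every $y$,
\begin{equation}\label{eq:switch}
\{\widehat F(y)>\tau\}\subset\{\widehat q\le y\}\subset\{\widehat F(y)\ge\tau\}.
\end{equation}
The QEE is estimated by $\widehat\Delta_\tau(w,w')=\widehat q_\tau(w)-\widehat q_\tau(w')$. All statistics may be defined arbitrarily when $\cJ$ is empty, an event whose probability will tend to zero.

\subsection{Asymptotic Properties}

As in \citet{merlo2023}, we assume throughout that $\delta=o(N^{-1/3})$ and $n=N\delta\to\infty$. Consequently,
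\begin{equation}\label{eq:rates}
\delta+N^{-1/2}=o(n^{-1/2}),\qquad |\cJ|=O_p(n),
\end{equation}
the latter by Markov's inequality, since $e$ is bounded. With $G_j=G(\cdot\mid W_j,\widetilde S_j)$ and $\sigma_j^2=G_j(q)\{1-G_j(q)\}$, their variance and standardized statistic are
\begin{equation}\label{eq:T}
{}_w\Sigma=\frac{\delta}{f^2N}\sum_jK_j^2\sigma_j^2,\qquad
T_N={}_w\Sigma^{-1/2}(N\delta)^{1/2}(\widehat q-q)=\frac{f\,(\widehat q-q)}{(\sum_ja_j^2\sigma_j^2)^{1/2}}.
\end{equation}
The main theorem and its corollary are their Theorems~1--2 and Corollary~2.

\begin{theorem}[Consistency and Asymptotic Normality]\label{t:main}
Under Assumptions~\ref{a:con}--\ref{a:scalar}, matching on the scalar covariate gives $\widehat q_\tau(w)\overset{p}{\to}q_\tau(w)$ and
\[
{}_w\Sigma^{-1/2}(N\delta)^{1/2}\{\widehat q_\tau(w)-q_\tau(w)\}\overset{d}{\to}\cN(0,1).
\]
\end{theorem}

\begin{corollary}[Asymptotic Properties of the QEE]\label{c:qee}
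If the assumptions of Theorem~\ref{t:main} hold at two levels $w\ne w'$, then $\widehat\Delta_\tau(w,w')$ is consistent and
\[
({}_w\Sigma+{}_{w'}\Sigma)^{-1/2}(N\delta)^{1/2}\{\widehat\Delta_\tau(w,w')-\Delta_\tau(w,w')\}\overset{d}{\to}\cN(0,1).
\]
\end{corollary}

The next two results allow covariates of any dimension. They correspond to Corollary~3 and Theorem~3 of \citet{merlo2023}.

\begin{theorem}[Asymptotic Normality with GPS]\label{t:gps}
Under Assumptions~\ref{a:con}--\ref{a:smooth} and~\ref{a:gps}, matching on $S=e$ gives $T_N\overset{d}{\to}\cN(0,1)$.
\end{theorem}

Let $T_N(\theta)$ denote the statistic \eqref{eq:T} when both the matches and $G$ are those of the score $e(\cdot,\cdot;\theta)$.

\begin{theorem}[Asymptotic Normality with Estimated GPS]\label{t:ml}
Under Assumptions~\ref{a:con}--\ref{a:smooth}, \ref{a:gps} and~\ref{a:ml}, $T_N(\widehat\theta)\overset{d}{\to}\cN(0,1)$.
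\end{theorem}

In each result $\sigma_j^2$ may also be evaluated at $(w,S_j)$ in place of $(W_j,\widetilde S_j)$. By \eqref{eq:reg}, this multiplies ${}_w\Sigma$ by $1+o_p(1)$.

\section{Conclusions}\label{sec:con}

The statistic \eqref{eq:T} is standardized by a conditional standard deviation. A lower bound on that quantity and a rough upper bound on the rank distance between matches are therefore enough for normality. Estimating the GPS does not affect the limit because the donors form a vanishing fraction of the sample. This makes $\widehat\theta$ asymptotically independent of all the other data used by the estimator.

Like the results they reprove, ours are pointwise in $w$ and $\tau$. We have not treated the variance estimator or the kernel-smoothed estimator of \citet{merlo2023}.

\bigskip
\begin{center}{\bf SUPPLEMENTARY MATERIALS}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

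We use two classical inequalities, in which $A$ is an absolute constant.
\begin{itemize}
\item[(BE)] If $U$ is a sum of independent centered variables bounded in absolute value by $b$, and $\Var U=\nu^2>0$, then $\sup_t|\PP(U\le t\nu)-\Phi(t)|\le Ab/\nu$. This is the Berry--Esseen inequality for bounded summands \citep[Section~XVI.5]{feller1971}.
\item[(DKW)] The empirical distribution function $H_N$ of $N$ independent draws from any distribution function $H$ satisfies $\E\sup_y|H_N(y)-H(y)|\le AN^{-1/2}$ \citep{dkw1956}.
\end{itemize}

\section{Proof of Theorem~\ref{t:main}}

In the next two lemmas, Assumptions~\ref{a:con}--\ref{a:smooth} hold and $S$ is a nonrandom regular score, which may depend on $N$. Theorem~\ref{t:main} needs only the case $\varepsilon=0$, $Q=1$ and $b_j=a_j$. The general case serves for the GPS.

\begin{lemma}[Weights and Bias]\label{l:rank}
Suppose that $|\widetilde S_j-S_j|\le\varepsilon$ for all donors. Let $Q$ be the largest number of template scores in a closed interval of length $2\varepsilon$. If $\varepsilon+Q/N=o_p(n^{-1/2})$, then
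\[
\max_ja_j=o_p(n^{-1/2}),\qquad \sup_{y\in\cI}\Big|\sum_ja_jG_j(y)-\E G(y\mid w,S_1)\Big|=o_p(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
Condition on the covariates and, for the moment, label the units so that $S_1\le\dots\le S_N$. They are donors independently, each with probability at least $p\delta$. Cut the list into blocks of $r=\lceil Nn^{-3/4}\rceil$ consecutive units. The probability that some complete block has no donor is at most
\[
(N/r)(1-p\delta)^r\le n^{3/4}\exp(-pn^{1/4})\to0.
\]
Outside this event, any $2r$ consecutive units include a donor. If $|m(i)-i|>2r$, there is thus a donor $k$ between $i$ and $m(i)$ with $|k-i|\le2r$. Since $m(i)$ is a nearest donor,
\[
|S_{m(i)}-S_k|=|S_{m(i)}-S_i|-|S_k-S_i|\le2\varepsilon,
\]
and so $|m(i)-k|\le Q$. Therefore
\[
\max_i|m(i)-i|\le R:=2r+Q,\qquad R/N=o_p(n^{-1/2}).
\]
This gives $K_j\le2R+1$, which proves the first claim.

It also shows that each gap $S_{k+1}-S_k$ is crossed by at most $2R$ of the pairs $(i,m(i))$. The gaps sum to at most $2L$, so $\sum_i|S_{m(i)}-S_i|\le4LR$. Since $\sum_ja_jG_j=N^{-1}\sum_iG_{m(i)}$, condition \eqref{eq:reg} yields
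\[
\sup_{y\in\cI}\Big|\sum_ja_jG_j(y)-\frac1N\sum_iG(y\mid w,S_i)\Big|\le L\Big(\delta+\varepsilon+\frac{4LR}{N}\Big)=o_p(n^{-1/2}).
\]
Return to the original labels and, given the covariates, draw independent $Y_i^*\sim G(\cdot\mid w,S_i)$. Unconditionally, the $Y_i^*$ are independent with distribution function $\E G(\cdot\mid w,S_1)$. The average over $i$ in the last display is the conditional mean of their empirical distribution function. By Jensen's inequality and (DKW), it is uniformly within $O_p(N^{-1/2})$ of $\E G(\cdot\mid w,S_1)$. The second claim now follows from \eqref{eq:rates}.
\end{proof}

\begin{lemma}[Weighted Quantiles]\label{l:quant}
Let $\cF$ be a $\sigma$-field for which $\cJ$, the $G_j$ and some weights $b_j\in[0,a_j]$ are measurable. Suppose that, given $\cF$, the donors' outcomes are independent with distribution functions $G_j$. If
\begin{equation}\label{eq:small}
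\max_ja_j+\sup_{y\in\cI}\Big|\sum_ja_jG_j(y)-F_w(y)\Big|+\sum_j(a_j-b_j)=o_p(n^{-1/2}),
\end{equation}
then $\widehat q\overset{p}{\to}q$ and $\PP(T_N\le t\mid\cF)\overset{p}{\to}\Phi(t)$ for every $t$.
\end{lemma}

\begin{proof}
Put $s^2=\sum_jb_j^2\sigma_j^2$ and $\bar G=\sum_jb_jG_j$. By \eqref{eq:reg}, the Cauchy--Schwarz inequality and $\sum_jb_j\le1$,
\[
\kappa\Big(\sum_jb_j\Big)^2\Big/|\cJ|\ \le\ s^2\ \le\ \max_ja_j.
\]
As $\sum_jb_j\overset{p}{\to}1$ and $|\cJ|=O_p(n)$, we get $1/s=O_p(n^{1/2})$ and $s\overset{p}{\to}0$. In particular, every term in \eqref{eq:small} is $o_p(s)$.

Fix $t$ and take the $\cF$-measurable point $y=q+ts/f$. By \eqref{eq:small} and the differentiability of $F_w$ at $q$,
\[
\bar G(q)=\tau+o_p(s),\qquad \bar G(y)=\tau+ts+o_p(s).
\]
Let $U=\sum_jb_j\{\one(Y_j\le y)-G_j(y)\}$. The differences $G_j(y)-G_j(q)$ all have the same sign, and $x(1-x)$ is $1$-Lipschitz on $[0,1]$. Hence
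\[
|\Var(U\mid\cF)-s^2|\le\sum_jb_j^2|G_j(y)-G_j(q)|\le|\bar G(y)-\bar G(q)|\max_jb_j=o_p(s^2).
\]
The summands of $U$ are bounded by $\max_jb_j=o_p(s)$. By (BE), the conditional law of $U/s$ tends to $\cN(0,1)$ in probability. Moreover,
\[
\{\widehat F(y)-\tau\}/s=U/s+t+o_p(1),
\]
and an $o_p(1)$ term is also negligible given $\cF$, by Markov's inequality. The conditional probabilities of both outer events in \eqref{eq:switch} therefore tend to $\Phi(t)$. So does that of the middle event, which is $\{f(\widehat q-q)/s\le t\}$.

It follows that $\widehat q-q=O_p(s)=o_p(1)$. Finally, by the triangle inequality, the denominator in \eqref{eq:T} differs from $s$ by at most $\sum_j(a_j-b_j)=o_p(s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Here $\widetilde S_j=S_j=C_j$, and the covariates are almost surely distinct. Lemma~\ref{l:rank} applies with $\varepsilon=0$ and $Q=1$, and $\E G(y\mid w,S_1)=F_w(y)$ by \eqref{eq:id}. Apply Lemma~\ref{l:quant} with $b_j=a_j$ and $\cF$ generated by all exposures and covariates, and take expectations.
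\end{proof}

\section{Proofs of Corollary~\ref{c:qee} and Theorem~\ref{t:gps}}

\begin{proof}[Proof of Corollary~\ref{c:qee}]
Consistency is immediate. For large $N$ the two donor sets are disjoint. Given all exposures and covariates, the statistics $T_N$ and $T_N'$ at $w$ and $w'$ are then independent, and the standardized QEE is $\alpha T_N-\beta T_N'$ for constants with $\alpha^2+\beta^2=1$. By Lemma~\ref{l:quant} and the continuity of $\Phi$, both conditional laws are within $o_p(1)$ of $\cN(0,1)$ in Kolmogorov distance. That distance is invariant under scaling and subadditive over independent sums, which proves the claim.
\end{proof}

\begin{remark}
Ranks also show that ${}_w\Sigma=O_p(1)$ in Theorem~\ref{t:main}, so both estimators are $(N\delta)^{1/2}$-consistent. Two templates with $\ell$ units between them share a match only if at most one of those units is a donor. One half of them then contains no donor, which has probability at most $2(1-p\delta)^{\lfloor\ell/2\rfloor}$. Summing over pairs gives $\E\sum_jK_j^2=O(N/\delta)$.
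\end{remark}

Theorem~\ref{t:gps} is the case $S=e$ of the next lemma.

\begin{lemma}[Scores Close to the GPS]\label{l:near}
Under the assumptions of Theorem~\ref{t:gps}, let $S$ be a nonrandom sequence of regular scores with $\gamma:=\sup|S-e|=O(N^{-1/2})$. Then $T_N\overset{d}{\to}\cN(0,1)$.
\end{lemma}

\begin{proof}
By Assumption~\ref{a:smooth} we may take $\varepsilon=O(\delta+\gamma)$ in Lemma~\ref{l:rank}. If some of the $S_i$ lie in an interval of length $2\varepsilon$, the corresponding $e(w,\bC_i)$ lie in one of length $2\varepsilon+2\gamma$. The density bound and (DKW) give $Q/N=O_p(\delta+N^{-1/2})$, so Lemma~\ref{l:rank} applies.

Next we identify the centering. Given $W_1=w$, the variable $\xi=G(y\mid w,S_1)-F(y\mid w,\bC_1)$ has conditional mean zero given $S_1$. Since $S_1\ge p/2$ for large $N$, it follows that $\E\{\xi\,e(w,\bC_1)/S_1\}=0$. By \eqref{eq:id}, for all $y$,
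\[
|\E G(y\mid w,S_1)-F_w(y)|=\big|\E[\xi\{1-e(w,\bC_1)/S_1\}]\big|\le2\gamma/p=o(n^{-1/2}).
\]

Let $\cF$ be generated by all exposures, the observed scores $\widetilde S_j$ of the donors, and the covariates of the other units. Because units are independent, the donors' outcomes are independent given $\cF$, with distribution functions $G_j$. The weights $b_j=N^{-1}\#\{i\notin\cJ:m(i)=j\}$ are $\cF$-measurable, and $\sum_j(a_j-b_j)=|\cJ|/N=O_p(\delta)$. Thus \eqref{eq:small} holds and Lemma~\ref{l:quant} applies.
\end{proof}

\section{Proof of Theorem~\ref{t:ml}}

Let $D$ consist of all covariates, the set $\cJ$, and the exposures and outcomes of the donors. For each $\theta$, the statistic $T_N(\theta)$ is a function of $D$. It is discontinuous in $\theta$, so we compare laws in the total variation distance $\dtv$.

\begin{lemma}[Asymptotic Independence]\label{l:tv}
Under the assumptions of Theorem~\ref{t:ml}, if $Z\sim\cN(0,V^{-1})$ is independent of $D$, then
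\[
\dtv\big\{(D,\sqrt N(\widehat\theta-\theta_0)),\ (D,Z)\big\}\to0.
\]
\end{lemma}

\begin{proof}
We move the exposures of the nondonors slightly, in a way that adds smooth noise to $\widehat\theta$. Unless stated otherwise, $\psi$ is evaluated at $\theta_0$. Differentiating $\int e(v,\bc;\theta)\,dv=1$ gives $\E(\psi\mid\bC)=0$ and $\E\partial_\theta\psi=-V$.

\emph{Step 1: a perturbation that fixes $D$.} The function
\[
u_0(v,\bc)=-\frac1{e(v,\bc)}\int_{\min\WW}^v\psi(x,\bc)e(x,\bc)\,dx
\]
is bounded and Lipschitz in $v$, uniformly in $\bc$, and vanishes at both ends of $\WW$. Integration by parts gives $\E(\partial_v\psi\,u_0^\top)=V$. Multiply $u_0$ by a Lipschitz cutoff with values in $[0,1]$ that vanishes near $w$ and equals one outside a small fixed interval. If the interval is small enough, the expectation remains invertible. Multiplying further by a constant matrix, we obtain a function $u$ that has the stated properties of $u_0$, vanishes near $w$, and satisfies $\E(\partial_v\psi\,u^\top)=V$.

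For $h\in\mathbb R^d$ with $|h|\le1$, set
\[
W_i^h=W_i+N^{-1/2}u(W_i,\bC_i)^\top h.
\]
For large $N$, the map $W_i\mapsto W_i^h$ is an increasing bijection of $\WW$ that fixes every point within $\delta$ of $w$. It therefore leaves $D$ unchanged. It moves points by $O(|h|N^{-1/2})$ and has derivative $1+O(|h|N^{-1/2})$ almost everywhere. Since $e$ is Lipschitz and at least $p$, the density of $(W_i^h,\bC_i)$ relative to $(W_i,\bC_i)$ is $1+O(|h|N^{-1/2})$, uniformly. These ratios have mean one, so their product $\Lambda$ satisfies
\begin{equation}\label{eq:lr}
(\E|\Lambda-1|)^2\le\E\Lambda^2-1\le\{1+O(|h|^2/N)\}^N-1=O(|h|^2).
\end{equation}

\emph{Step 2: its effect on the estimate.} Shrink $B$ if necessary. By uniform continuity and the law of large numbers, with probability tending to one the average log-likelihood of $(W_i^h,\bC_i)_{i\le N}$ has Hessian at most $-V/2$ on $B$, for all $|h|\le1$. Its gradient at $\theta_0$ is $O_p(N^{-1/2})$, uniformly in $h$. Its maximizer $\widehat\theta^h$ over $B$ is then unique, is uniformly within $O_p(N^{-1/2})$ of $\theta_0$, and solves the likelihood equation. By consistency, $\widehat\theta^0=\widehat\theta$ with probability tending to one.

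Put $X(h)=\sqrt N(\widehat\theta^h-\theta_0)$ and $\psi_i=\psi(W_i,\bC_i)$. Taylor expansion and the implicit function theorem give
\begin{align}
X(0)&=V^{-1}N^{-1/2}\sum_i\psi_i+o_p(1),\label{eq:lin}\\
\partial_hX(h)&=-\Big(\frac1N\sum_i\partial_\theta\psi\Big)^{-1}\frac1N\sum_i\partial_v\psi\;u(W_i,\bC_i)^\top=\mathrm{Id}+o_p(1),\label{eq:der}
\end{align}
uniformly in $h$, where the derivatives of $\psi$ are taken at $(W_i^h,\bC_i;\widehat\theta^h)$.

\emph{Step 3: weak convergence given $D$.} Given $D$, the $\psi_i$ are independent and bounded. Their conditional means $\mu_i$ are independent, identically distributed and centered. They are bounded for donors, and are $O(\delta)$ for other units because $\E(\psi\mid\bC)=0$. Thus $\E|\mu_i|^2=O(\delta)$, and Chebyshev's inequality gives
\[
N^{-1/2}\sum_i\mu_i\overset{p}{\to}0,\qquad N^{-1}\sum_i\Var(\psi_i\mid D)\overset{p}{\to}V.
\]
By \eqref{eq:lin} and (BE) applied to linear combinations, the conditional law of $X(0)$ given $D$ converges weakly, in probability, to the law of $Z$.

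\emph{Step 4: total variation.} Let $H$ be uniform on the ball $B_\eta=\{h:|h|\le\eta\}$, with $0<\eta<1$, and independent of everything else. We compare successive terms of the list
\[
(D,X(0)),\quad(D,X(H)),\quad(D,X(0)+H),\quad(D,Z+H),\quad(D,Z).
\]

The first distance is $O(\eta)$, uniformly in large $N$, by \eqref{eq:lr}. Indeed, $(D,X(h))$ arises from $(W_i^h,\bC_i)_{i\le N}$ by an operation that does not depend on $h$: maximize the likelihood, and draw the donors' outcomes from $F$.

For the second, condition on the sample and let $\zeta=\sup_h\|\partial_hX-\mathrm{Id}\|$, which is $o_p(1)$ by \eqref{eq:der}. When $\zeta<1$, the map $X$ is injective, has Jacobian at least $(1-\zeta)^d$, and sends $B_\eta$ into $X(0)+B_{(1+\zeta)\eta}$. The densities of $X(H)$ and $X(0)+H$ both vanish outside this ball and are at most $(1-\zeta)^{-d}/\operatorname{vol}(B_\eta)$. Their distance, which is the integral of their maximum minus one, is therefore at most $\{(1+\zeta)/(1-\zeta)\}^d-1$. By bounded convergence, the second distance tends to zero.

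For the third, the conditional density of $X(0)+H$ given $D$ is
\[
g_N(x)=\PP(|X(0)-x|\le\eta\mid D)/\operatorname{vol}(B_\eta).
\]
By Step~3, for each $x$ it converges in probability to the density $g(x)$ of $Z+H$. The distance equals $\E\int(g-g_N)_+$, which tends to zero by dominated convergence.

The fourth distance is $O(\eta)$, since $Z$ is a nondegenerate normal vector. Let $N\to\infty$ and then $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:ml}]
By consistency, we may set $T_N(\theta)=0$ outside $B$. Lemma~\ref{l:tv} gives
\[
\PP\{T_N(\widehat\theta)\le t\}=\int\PP\{T_N(\theta_0+N^{-1/2}z)\le t\}\,\PP(Z\in dz)+o(1).
\]
Because $e$ and $\psi$ are bounded, $\sup|e(\cdot,\cdot;\theta_0+N^{-1/2}z)-e|=O(N^{-1/2})$ for each fixed $z$. By Lemma~\ref{l:near} the integrand tends to $\Phi(t)$, and dominated convergence completes the proof.
\end{proof}

\begin{thebibliography}{99}

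\bibitem[Abadie and Imbens(2006)]{ai2006}
Abadie, A. and Imbens, G.~W. (2006). Large sample properties of matching estimators for average treatment effects. \emph{Econometrica} 74, 235--267.

\bibitem[Abadie and Imbens(2016)]{ai2016}
Abadie, A. and Imbens, G.~W. (2016). Matching on the estimated propensity score. \emph{Econometrica} 84, 781--807.

\bibitem[Davydov et~al.(1998)]{dls1998}
Davydov, Yu.~A., Lifshits, M.~A. and Smorodina, N.~V. (1998). \emph{Local Properties of Distributions of Stochastic Functionals}. American Mathematical Society.

\bibitem[Dvoretzky et~al.(1956)]{dkw1956}
Dvoretzky, A., Kiefer, J. and Wolfowitz, J. (1956). Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. \emph{Annals of Mathematical Statistics} 27, 642--669.

\bibitem[Feller(1971)]{feller1971}
Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd edn. Wiley.

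\bibitem[Galvao et~al.(2026)]{ghl2026}
Galvao, A.~F., Hounyo, U. and Lu, L. (2026). Quantile treatment effects by propensity score matching. arXiv:2612.14032.

\bibitem[Hirano and Imbens(2004)]{hi2004}
Hirano, K. and Imbens, G.~W. (2004). The propensity score with continuous treatments. In \emph{Applied Bayesian Modeling and Causal Inference from Incomplete-Data Perspectives}, 73--84. Wiley.

\bibitem[Merlo et~al.(2023)]{merlo2023}
Merlo, L., Dominici, F., Petrella, L., Salvati, N. and Wu, X. (2023). Estimating causal quantile exposure response functions via matching. arXiv:2308.01628.

\bibitem[Serfling(1980)]{serfling1980}
Serfling, R.~J. (1980). \emph{Approximation Theorems of Mathematical Statistics}. Wiley.

\bibitem[Wu et~al.(2024)]{wu2024}
Wu, X., Mealli, F., Kioumourtzoglou, M.-A., Dominici, F. and Braun, D. (2024). Matching on generalized propensity scores with continuous exposures. \emph{Journal of the American Statistical Association} 119, 757--772. Preprint: arXiv:1812.06575.

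\bibitem[Yang and Zhang(2023)]{yz2023}
Yang, S. and Zhang, Y. (2023). Multiply robust matching estimators of average and quantile treatment effects. \emph{Scandinavian Journal of Statistics} 50, 235--265.

\end{thebibliography}

\end{document}
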